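\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Dmix}{\mathcal D_{\mathrm{mix}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Lipschitz Thresholds for Logit and One-Hot Flows\\ on Tables with Many Categorical Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability bounds for flow-based tabular generators carry a factor $e^L$, where $L$ is the Lipschitz constant of the velocity field. We determine how large $L$ must be for flows with a standard Gaussian base to approximate every joint law of $m$ categorical columns with $K$ levels each. For fixed $K$, fixed total-variation accuracy and $m\to\infty$, the least sufficient value is $(\theta^\star+o(1))\log m$. Under maximum-probability decoding, $\theta^\star=1/2$ in logit coordinates and $\theta^\star=(K-1)/(2K)$ in one-hot coordinates. More generally, $\theta^\star=1/(2q)$ when the state has $q(K-1)m$ coordinates, although the decoder ignores the additional ones. Under softmax decoding at a fixed temperature, $\theta^\star=1$ in all these cases. Below the threshold the worst-case error tends to one, and above it the error tends to zero. The same thresholds hold for a mixed discrepancy when a fixed number of bounded numerical columns is added. The lower bounds apply to every training method. The upper bounds are existence results and do not assert that Flow Matching finds the flows.
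\end{abstract}

\section{Introduction}

A table usually has several categorical columns, and much of its content lies in their dependence. Write a row as
\[
X=(X^{(c)},X^{(d)}),\qquad X^{(c)}\in\R^p,\quad X^{(d)}\in\{1,\dots,K\}^m .
\]
A continuous generator gives each categorical column a block of Euclidean coordinates, moves a Gaussian vector along a velocity field, and decodes each block separately. Given the terminal state the columns are independent, so the flow has to create all of the dependence.

\citet{shen2026} propose blocks of $K-1$ logit coordinates in place of $K$ one-hot coordinates. They bound the decoded error of Flow Matching \citep{lipman2023} by a smoothing bias plus a multiple of
\begin{equation}\label{eq:source}
e^{L}\int_0^1\bigl(\E\|\hat v(t,Z_t^\star)-v^\star(t,Z_t^\star)\|^2\bigr)^{1/2}dt ,
\end{equation}
where the learned field $\hat v$ is $L$-Lipschitz (their Corollaries~5.6 and~5.7). Their convergence rate absorbs $e^L$ into a constant. The analysis covers one block, and the dependence of the constants on the number of blocks is left unspecified.

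This paper asks how small $L$ can be in any guarantee for the joint law of $m$ columns. We find that $e^L$ must grow as a power of $m$, and we determine the power. It depends on the decoder and on the number of coordinates per column. With maximum-probability decoding it is strictly larger for logit coordinates than for one-hot coordinates.

\subsection{Related Work and Positioning}

Gaussian isoperimetry is a standard obstruction to generating separated modes. \citet{tanielian2020} use it to show that the precision of a Lipschitz generator deteriorates as the number $M$ of modes grows, and \citet{salmona2022} derive total-variation and Kullback--Leibler lower bounds. The closest two-sided result is that of \citet{issenhuth2023}. For $M$ at most the latent dimension, they bound the loss of precision between orders $\sqrt{\log M}$ and $\sqrt{M\log M}$, multiplied by the ratio of mode separation to Lipschitz constant. For invertible generators, \citet{cornish2020} give a topological obstruction and \citet{verine2022} give volume obstructions. Recent work includes \citet{iske2026} on the expressivity of bi-Lipschitz flows and \citet{tam2026} on gradient barriers.

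These results concern a prescribed target in Euclidean space. Argmax decoding, as in \citet{hoogeboom2021}, prescribes no such target. Its decision regions are cones with a common apex, so their separation is zero and their volume is infinite. Neither obstruction applies directly. We combine the two arguments through a coding construction and prove that the resulting exponent is attained, including when the number of occupied cells is exponential in the dimension. To our knowledge, no threshold of this kind was known for decoded flows.

Several ingredients come from elsewhere. \citet{lovett2012} use codes and isoperimetry to obtain sampling lower bounds for circuits. Additional coordinates are known to help neural ODEs \citep{dupont2019} and the conditioning of coupling flows \citep{lee2021}. Our construction uses semi-discrete optimal transport \citep{aurenhammer1998} and the parameterization of monotone graphs due to \citet{minty1962} and \citet{moreau1965}. It also uses the principle that a generic linear map is stably invertible on a set of small fractal dimension \citep{olson2010,wu2010}.

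\subsection{Decoding Margins and Unread Coordinates}

Two rows that differ in most columns must be produced by terminal states that differ in most blocks. If the decoding margin in a typical block is $r$, these states are about $r\sqrt m$ apart, and their Gaussian seeds are at least about $e^{-L}r\sqrt m$ apart. A partition of Gaussian space into exponentially many comparable cells can afford gaps only of order $1/\sqrt m$. This suggests the requirement $e^{-L}r\lesssim1/m$.

A softmax decoder at fixed temperature needs $r\gtrsim1$. An argmax decoder accepts any positive margin, so the generator gains by making $r$ small. Uniform contraction gives $r\approx e^{-L}$. A flow can do better by moving volume into coordinates that the decoder never reads. If the state dimension is $q$ times the number of coordinates read, a volume count permits $r\approx e^{L-2qL}$, and we show that this value is essentially attained. A one-hot block has one unread coordinate, the sum of its entries. A logit block has none.

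\subsection{Contributions}

Throughout, $K$ is fixed and the base law is standard Gaussian.

\medskip
\noindent\textit{(1) A lower bound without margin assumptions.}
We construct laws that every flow with a small Lipschitz constant misses almost entirely, at every decoding temperature considered (Theorem~\ref{thm:lower}).

\medskip
\noindent\textit{(2) A matching construction.}
For every law on sufficiently many columns we construct a flow with the same dependence on $L$, up to a factor $e^{\eta L}$ for arbitrary $\eta>0$. Its guarantee applies to each cell separately, including rare cells (Theorem~\ref{thm:upper}).

\medskip
\noindent\textit{(3) Sharp thresholds.}
Together these results give the leading constant in the least sufficient $L$ as $m\to\infty$, as a function of state dimension, temperature and entropy (Theorem~\ref{thm:threshold}). Without the entropy restriction, the threshold extends to mixed tables with a fixed number of bounded numerical columns (Corollary~\ref{cor:mixed}).

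\section{Mathematical Background}

\noindent\textit{Notation.}
We write $[K]=\{1,\dots,K\}$, $\gamma$ for the standard Gaussian measure, and $Z\sim\gamma$. A target law on $[K]^m$ is $\pi^\star$, its Shannon entropy is $H(\pi^\star)$, and the generated law is $\widehat\pi$. Recall that
\[
1-\TV(\pi^\star,\widehat\pi)=\sum_x\min\{\pi^\star_x,\widehat\pi_x\}.
\]
Positive constants $c,C$ may change from line to line. They never depend on $m$, $L$, the temperature or the target.

\subsection{Lipschitz Flows}

\begin{definition}[$L$-flow]
An $L$-flow on $\R^N$ is the time-one map $T$ of an equation $\dot Y_t=v(t,Y_t)$, where $v$ is measurable, $v(\cdot,0)$ is bounded, and $v(t,\cdot)$ is $L$-Lipschitz for every $t\in[0,1]$.
\end{definition}

By Gronwall's inequality, an $L$-flow is a bijection satisfying
\begin{equation}\label{eq:bilip}
e^{-L}\|z-z'\|\le\|T(z)-T(z')\|\le e^{L}\|z-z'\| .
\end{equation}
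For $L,L'>0$, rescaling time shows that the composition of an $L$-flow and an $L'$-flow is an $(L+L')$-flow. Conjugation by a dilation preserves $L$, and a product of $L$-flows on disjoint sets of coordinates is an $L$-flow.

\subsection{Blockwise Coordinates and Decoding}

Let $d=(K-1)m$ and $N\ge d$. Write a state as $y=(y_1,\dots,y_m,y_0)$, with $y_j\in\R^{K-1}$ for $j\ge1$ and an unread part $y_0\in\R^{N-d}$. Fix affinely independent vectors $b_1,\dots,b_K\in\R^{K-1}$. The score of level $k$ in column $j$ is $\ip{b_k}{y_j}$. At inverse temperature $a\in[1,\infty]$, the decoder returns $x\in[K]^m$ with probability
\[
Q_a(x\mid y)=\prod_{j=1}^m S_a(x_j\mid y_j),
\qquad
S_a(k\mid y_j)=\frac{\exp(a\ip{b_k}{y_j})}{\sum_l\exp(a\ip{b_l}{y_j})}.
\]
The limit $a=\infty$ is maximum-probability, or argmax, decoding, and we set $1/\infty=0$. A flow $T$ generates the law $\widehat\pi_x=\E\,Q_a(x\mid T(Z))$.

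\medskip
\noindent\textit{Logit coordinates.}
Here $N=d$, $b_k=e_k$ for $k<K$, and $b_K=0$. The randomized decoder of \citet{shen2026} for scaled logits with smoothing $\varepsilon\le1/2$ has $a=\log\{1+K(1-\varepsilon)/\varepsilon\}$. Their experiments use $a=\infty$.

\medskip
\noindent\textit{One-hot coordinates.}
Split each block $\R^K$ orthogonally into $\mathbf 1^\perp$ and $\R\mathbf 1$. The decoder ignores the second component. Thus $N=Km$, and $b_k$ is the projection of $e_k$ onto $\mathbf 1^\perp$.

\medskip
Put $c_1=\max_{k,l}\|b_k-b_l\|$. Affine independence gives a constant $c_0>0$ and prototypes $\xi_1,\dots,\xi_K\in\R^{K-1}$ such that
\begin{equation}\label{eq:scores}
\max_{k,l}\ip{b_k-b_l}{\xi}\ge c_0\|\xi\|\quad(\xi\in\R^{K-1}),
\qquad
\ip{b_k-b_l}{\xi_k}=1\quad(l\ne k).
\end{equation}
For a dimension ratio $q\ge1$, both main bounds are expressed through
\begin{equation}\label{eq:kappa}
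\kappa=\max\{e^{-2qL},\ e^{-L}/a\}\in(0,1].
\end{equation}

\subsection{Velocity Error and Decoded Error}

We work with the decoded law directly, because the quantity \eqref{eq:source} cannot be small when a Gaussian is transported to finitely many prototypes.

\begin{proposition}[A floor for the velocity bound]\label{prop:floor}
Let $Z^\star_t$ be an absolutely continuous solution of $\dot Z_t^\star=v^\star(t,Z^\star_t)$ on $[0,1]$, with $Z^\star_0\sim N(0,I_d)$. Suppose that $Z_1^\star$ takes at most $K^m$ values. Then \eqref{eq:source} is at least $\sqrt d/2$ for every field $\hat v$ defining an $L$-flow.
\end{proposition}

\begin{proof}
Let $T$ be the flow of $\hat v$. Gronwall's inequality, run backward from time one, and Minkowski's inequality show that \eqref{eq:source} is at least $(\E\|Z_0^\star-T^{-1}(Z_1^\star)\|^2)^{1/2}$. By the Gaussian rate--distortion bound \citep[Chapter~10]{cover2006}, a vector taking at most $M$ values has mean squared distance at least $dM^{-2/d}$ from $Z_0^\star$. For $M=K^m$ this is $dK^{-2/(K-1)}\ge d/4$.
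\end{proof}

In particular, such a population field is never globally Lipschitz uniformly on $[0,1]$. Section~\ref{sec:upper} shows that Lipschitz flows can nevertheless have small decoded error.

\section{Lower Bounds for Lipschitz Generators}\label{sec:lower}

\subsection{Volume and Decoding Margins}

Fix $L\ge0$ and set
\[
\beta=\frac1{2+L},\qquad \rho=\frac{\beta}{32K},\qquad \ell=\Bigl\lceil\frac{\log(K+1)}{\rho}\Bigr\rceil .
\]
Call a state $y$ \emph{$r$-spread} if $\|y_j\|\ge r$ for at least $\beta m$ of the columns $j\in[m]$.

\begin{lemma}[Margins cannot all be small]\label{lem:volume}
Let $d\le N\le qd$ and $r_0=e^{L-(2L+18)q}$. For every $L$-flow $T$ on $\R^N$, the state $T(Z)$ is $r_0$-spread with probability at least $1-2e^{-2m}$.
\end{lemma}

The flow chooses which columns have large margins, and they may be a small fraction of all columns. A large pairwise Hamming distance between target rows therefore does not separate their decision regions. We use a list-decoding property instead.

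A \emph{pattern} is a set $S\subset[m]$ with $|S|\ge\beta m$, together with levels $(k_j)_{j\in S}$. A row $x$ \emph{avoids} the pattern if $x_j=k_j$ for fewer than $\beta m/(2K)$ indices $j\in S$.

\begin{lemma}[Few rows avoid a pattern]\label{lem:code}
For every integer $3\le M\le e^{\rho m}$, there is a set $\mathcal C\subset[K]^m$ of $M$ rows such that each pattern is avoided by at most $\ell$ of them.
\end{lemma}

\subsection{Main Result: A Law That Every Flow Misses}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $q\ge1$. There are $c,C>0$, depending only on $q$ and $(b_k)$, with the following property. Let $L\ge0$ and let $M$ be an integer with $3\le M\le e^{cm/(1+L)}$. There is a law $\pi^\star$, uniform on $M$ rows, such that for every $d\le N\le qd$, every $a\in[1,\infty]$ and every $L$-flow on $\R^N$,
\[
1-\TV(\pi^\star,\widehat\pi)
\le C(1+L)\exp\left(-c\min\left\{\log M,\ \kappa\sqrt{\frac{m\log M}{1+L}}\right\}\right).
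\]
\end{theorem}

Appendix~\ref{app:lower} gives the proofs. They use only \eqref{eq:bilip}. The theorem therefore covers all bijections satisfying that inequality, including probability-flow ODEs whose time-dependent Lipschitz constant has integral at most $L$. The hard target is the empirical law of $M$ independent uniform rows, for a suitable realization.

\section{Flows That Attain the Lower Bound}\label{sec:upper}

The construction has two stages. The first opens gaps in Gaussian space and uses all but a constant part of $L$. The second uses those gaps to move volume into the unread coordinates.

\subsection{Flows from Convex Potentials}

\begin{lemma}[Opening gaps]\label{lem:convex}
Let $F:\R^N\to\R$ be convex and $L>0$. There is an $L$-flow $T$ such that
\[
T(z+u)=e^{-L}z+e^{L}u\qquad\text{whenever }u\in\partial F(z).
\]
\end{lemma}

\begin{proof}
For each $(t,y)$ there is a unique pair $(z,u)$ with $u\in\partial F(z)$ and $y=e^{-Lt}z+e^{Lt}u$. Indeed, $z$ is the proximal point of $e^{2Lt}F$ at $e^{Lt}y$, which depends continuously on $(t,y)$. Define $v(t,y)=L(e^{Lt}u-e^{-Lt}z)$. Monotonicity of $\partial F$ gives
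\[
\|v(t,y)-v(t,y')\|^2=L^2\bigl(\|y-y'\|^2-4\ip{z-z'}{u-u'}\bigr)\le L^2\|y-y'\|^2 .
\]
The curves $t\mapsto e^{-Lt}z+e^{Lt}u$ solve the equation.
\end{proof}

The value of $L$ does not depend on $F$. By adding two potentials, we can open the gaps between categorical cells and the gaps needed for the second stage at the same time. This is what makes the exponent sharp.

\subsection{Flattening the Decoded Coordinates}

Call $g:\R\to\R$ a \emph{$D$-stretch} if it is continuous and piecewise linear with finitely many pieces, has slopes in $\{1,D\}$, and has slope $1$ outside a bounded interval. It acts on vectors coordinatewise.

\begin{lemma}[Flattening]\label{lem:flatten}
Fix $q\ge1$ and $\eta>0$. For every sufficiently large $k$, with $n=\lfloor qk\rfloor$, there are a constant $C_0$ and a linear map $E:\R^k\to\R^n$ with the following property. For every $D\ge2$ there are a $D$-stretch $g$, a Borel set $\Omega\subset\R^n$ with $\gamma(\Omega)\ge1-C_0D^{-2q}$, and a $C_0$-flow $\Psi$ on $\R^n$ such that
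\[
\|\Psi_{1:k}(g(w)+E\xi)-\xi\|\le C_0D^{1-q+\eta}
\qquad(w\in\Omega,\ \xi\in\R^k).
\]
Here $\Psi_{1:k}$ denotes the first $k$ coordinates of $\Psi$.
\end{lemma}

The stretch places most Gaussian coordinates near a Cantor set of dimension about $1-1/q$. The vectors with almost all coordinates in this set form a Lipschitz graph over $n-k$ directions, and $\Psi$ straightens the graph. Allowing a few exceptional coordinates is what reduces the failure probability to order $D^{-2q}$.

\subsection{Main Result: A Cellwise Guarantee}

\begin{theorem}[Upper bound]\label{thm:upper}
Fix $q\ge1$ and $\eta>0$. There are $C$ and $m_0$, depending only on $q,\eta$ and $(b_k)$, with the following property. Let $m\ge m_0$, $N\ge\lfloor qd\rfloor$, $L\ge0$ and $a\in[1,\infty]$, and put $\Delta=Ce^{\eta L}\kappa\sqrt m$. For every law $\pi^\star$ on $[K]^m$ there is an $L$-flow on $\R^N$ such that
\begin{equation}\label{eq:cellwise}
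\sqrt{\log(1/\widehat\pi_x)}\le\sqrt{\log(1/\pi^\star_x)}+\Delta
\qquad\text{whenever }\pi^\star_x>0 .
\end{equation}
Consequently,
\begin{equation}\label{eq:overlap}
1-\TV(\pi^\star,\widehat\pi)\ge\exp\bigl(-2\Delta\sqrt{H(\pi^\star)}-\Delta^2\bigr).
\end{equation}
\end{theorem}

Appendices~\ref{app:flatten} and~\ref{app:upper} prove the lemma and the theorem. By \eqref{eq:cellwise}, a cell keeps nearly all of its mass once $\Delta$ and $\Delta\sqrt{\log(1/\pi_x^\star)}$ are small. Imbalance thus enters only through the square root of a logarithm.

\section{Sharp Thresholds for Tabular Generation}

\subsection{Categorical Tables}

For $\tau\in(0,1]$, define the worst-case error
\[
\mathcal E_{m,\tau}(L)=\sup_{H(\pi^\star)\le m^\tau\log K}\ \ \inf_{L\text{-flows}}\ \TV(\pi^\star,\widehat\pi).
\]
For $\tau=1$ the supremum runs over all laws on $[K]^m$.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
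Fix $K$, $(b_k)$ and $\tau\in(0,1]$. Let $m\to\infty$ with $N\ge d$, $N/d\to q\in[1,\infty)$ and $\log a/\log m\to\zeta\in[0,\infty]$. Set
\[
\theta^\star=\max\Bigl\{\frac{1+\tau}{4q},\ \frac{1+\tau}2-\zeta\Bigr\}.
\]
Then $\mathcal E_{m,\tau}(\theta\log m)\to1$ for $0\le\theta<\theta^\star$, and $\mathcal E_{m,\tau}(\theta\log m)\to0$ for $\theta>\theta^\star$.
\end{theorem}

\begin{proof}
Let $L=\theta\log m$. With a ratio $q'$ in place of $q$ in \eqref{eq:kappa},
\[
\kappa\, m^{(1+\tau)/2}=m^{f(q')+o(1)},
\qquad f(q')=\frac{1+\tau}2-\min\{2q'\theta,\ \theta+\zeta\}.
\]
The number $f(q)$ has the sign of $\theta^\star-\theta$.

If $\theta<\theta^\star$, choose $q'>q$ with $f(q')>0$. For large $m$, Theorem~\ref{thm:lower} applies with $q'$ and $M=\lfloor\exp(m^\tau/\log^2m)\rfloor$, and the target has entropy $\log M\le m^\tau\log K$. Both terms in the minimum grow as positive powers of $m$, so the error tends to one.

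If $\theta>\theta^\star$, choose $q'\in[1,q)$ with $f(q')<0$, or $q'=1$ when $q=1$. Choose $\eta>0$ with $f(q')+\eta\theta<0$. For large $m$, Theorem~\ref{thm:upper} applies with $q'$, and $\Delta m^{\tau/2}\to0$. Now use \eqref{eq:overlap}.
\end{proof}

For every fixed $\delta\in(0,1)$, the infimum of the values $L$ with worst-case error at most $\delta$ is therefore $(\theta^\star+o(1))\log m$. Table~\ref{tab:thresholds} lists the main cases.

\begin{table}[ht]
\centering
\caption{Least stability factor $e^L$ at which all laws on $[K]^m$ can be approximated to fixed accuracy, up to factors $m^{o(1)}$. Both $K$ and $q$ are fixed. For binary columns with argmax decoding, logit coordinates need $m^{1/2}$ and one-hot coordinates need $m^{1/4}$.}
\label{tab:thresholds}
\smallskip
\begin{tabular}{lccc}
\toprule
Coordinates & Dimension $N$ & Argmax decoding & Softmax decoding, fixed $a$\\
\midrule
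Logit & $(K-1)m$ & $m^{1/2}$ & $m$\\
One-hot & $Km$ & $m^{(K-1)/(2K)}$ & $m$\\
Padded logit & $q(K-1)m$ & $m^{1/(2q)}$ & $m$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Extension to Mixed Tables}

Append $p$ coordinates to the state and return them unchanged as the numerical columns. The discrepancy of \citet{shen2026}, taken over joint categorical cells, is
\[
\Dmix(P^\star,\widehat P)=\TV(\pi^\star,\widehat\pi)+\sum_x\pi_x^\star\,W_2(P_x^\star,\widehat P_x),
\]
where $P_x^\star$ and $\widehat P_x$ are the numerical laws in cell $x$.

\begin{corollary}[Mixed fidelity]\label{cor:mixed}
Fix $p$, and assume the setting of Theorem~\ref{thm:threshold} with $\tau=1$. Consider targets $P^\star$ on $[-1,1]^p\times[K]^m$ and $(\theta\log m)$-flows on $\R^{N+p}$. If $\theta<\theta^\star$, some target has $\Dmix\ge1-o(1)$ for every flow. If $\theta>\theta^\star$, every target admits a flow with
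\[
\Dmix(P^\star,\widehat P)=o(1)
\qquad\text{and}\qquad
\widehat\pi_x\ge(1-o(1))\pi^\star_x\quad\text{for all }x,
\]
uniformly in the target and the cell.
\end{corollary}

Appendix~\ref{app:mixed} gives the proof.

\section{Discussion}

The results quantify how far a Lipschitz theory of blockwise generation can go. In logit coordinates, a guarantee of fixed accuracy for all joint laws must allow $e^L\ge m^{1/2-o(1)}$. With fixed smoothing and randomized decoding it must allow $e^L\ge m^{1-o(1)}$. Neither exponent can be raised.

\medskip
\noindent\textit{Choice of coordinates.}
The threshold does not depend on the vectors $b_k$. Changing the reference category, or passing to another basis of $K-1$ log-ratios, leaves it unchanged. Under argmax decoding the state dimension does matter, and the minimal dimension has the largest threshold. One unread coordinate per column removes the difference between the logit and one-hot thresholds.

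\medskip
\noindent\textit{Smoothing and decoding.}
For scaled logits, $a=\log(1/\varepsilon)+O(1)$. Polynomially small smoothing therefore leaves the threshold for all laws at $\log m$. Randomized decoding reaches the argmax threshold only when $\varepsilon\le\exp(-m^{1/2-o(1)})$. The decoder analyzed by \citet{shen2026} and the decoder in their experiments thus have different worst-case requirements.

\medskip
\noindent\textit{Limitations and future directions.}
The statements concern worst-case approximation as $m\to\infty$, so they do not conflict with empirical gains of logit coordinates on particular tables. The constructed fields depend on the whole target law and may have exponential description length. We do not show that Flow Matching or any efficient procedure learns them. The lower bound does not cover samplers that inject noise along the path or decode columns sequentially. Growing $K$, growing $p$, and the dependence on $\delta$ for fixed $m$ remain open.

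\appendix
\section{Supplemental Proofs}

\subsection{Proof Details for the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
By \eqref{eq:bilip}, $T(Z)$ has density at most $e^{LN}$. Gaussian concentration gives $\|Z\|\le3\sqrt N$, and hence $\|T(Z)-T(0)\|\le3e^L\sqrt N$, with probability at least $1-e^{-2N}$.

If $y$ is not $r_0$-spread, then $\|y_j\|<r_0$ on some set of $\lceil(1-\beta)m\rceil$ columns. There are at most $2^m$ such sets. Each accounts for $d'\ge(1-\beta)d$ coordinates, which lie in $[-r_0,r_0]$. In any dimension at most $N$, a ball of radius $3\sqrt N$ has volume at most $e^{9N/2}(2\pi)^{N/2}$, because the centered ball has Gaussian measure at most one. The probability that $T(Z)$ is not $r_0$-spread is therefore at most
\[
e^{-2N}+2^me^{LN}(2r_0)^{d'}e^{L(N-d')}e^{9N/2}(2\pi)^{N/2}
\le e^{-2N}+e^{(2L+7)N}(r_0e^{-L})^{d'} .
\]
Since $(2L+18)(1-\beta)\ge2L+9$ and $qd\ge N$, we have $(r_0e^{-L})^{d'}\le e^{-(2L+9)N}$. The claim follows from $N\ge m$.
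\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Draw $M$ independent uniform rows. By Chernoff's bound, one row avoids a given pattern with probability at most $e^{-|S|/(8K)}\le e^{-4\rho m}$. There are at most $(K+1)^m$ patterns. The probability that some pattern is avoided by $\ell+1$ rows is thus at most
\[
(K+1)^m(Me^{-4\rho m})^{\ell+1}\le e^{-3\rho m}\le1/27 .
\]
Two of the rows coincide with probability at most $M^2K^{-m}/2\le1/2$. Some realization has neither defect.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $c\le1/(64K)$, so that $M\le e^{\rho m}$. Let $\pi^\star$ be uniform on the set $\mathcal C$ of Lemma~\ref{lem:code}.

\medskip
\noindent\textit{Step 1: decision regions.}
For $x\in\mathcal C$ define
\[
R_x=\{y:Q_a(x\mid y)\ge M^{-2}\},
\qquad
A_x=\{z:T(z)\in R_x\text{ and }T(z)\text{ is }r_0\text{-spread}\}.
\]
Then $\widehat\pi_x\le\gamma(A_x)+M^{-2}+\E[Q_a(x\mid T(Z));\ T(Z)\text{ is not }r_0\text{-spread}]$. Put $\alpha_x=\min\{\gamma(A_x),1/M\}$. Summing over $\mathcal C$ and using Lemma~\ref{lem:volume} gives
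\begin{equation}\label{eq:reduce}
1-\TV(\pi^\star,\widehat\pi)\le\sum_{x\in\mathcal C}\alpha_x+\frac1M+2e^{-2m}\le\sum_{x\in\mathcal C}\alpha_x+\frac3M .
\end{equation}

For $y\in R_x$, call column $j$ \emph{confident} if $S_a(x_j\mid y_j)\ge3/4$. The number of other columns is at most
\[
\frac{2\log M}{\log(4/3)}\le7\rho m<\frac{\beta m}{4K}.
\]
In a confident column, the score of $x_j$ exceeds every other score by at least $(\log3)/a$, so $\|y_j\|\ge1/(ac_1)$. At least $m/2\ge\beta m$ columns are confident. Hence every point of $T(A_x)$ is $r$-spread, where $r=\max\{r_0,1/(ac_1)\}$.

\medskip
\noindent\textit{Step 2: bounded overlap of neighborhoods.}
Let $y$ be $r$-spread. Form the pattern with $S=\{j\in[m]:\|y_j\|\ge r\}$ and with $k_j$ a level of least score at $y_j$. Suppose that $x\in\mathcal C$ does not avoid this pattern, and let $y'\in R_x$. At least $\beta m/(4K)$ columns $j\in S$ satisfy $x_j=k_j$ and are confident for $y'$. In such a column $k_j$ has the largest score at $y_j'$. If $l$ has the largest score at $y_j$, then \eqref{eq:scores} gives
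\[
c_1\|y_j-y_j'\|\ge\ip{b_l-b_{k_j}}{y_j-y'_j}\ge c_0r .
\]
Therefore $\|y-y'\|\ge2se^L$, where
\[
s=\frac{c_0re^{-L}}{2c_1}\sqrt{\frac{\beta m}{4K}}\ \ge\ c\,\kappa\sqrt{\frac m{1+L}} .
\]

Let $A_x^s$ be the open $s$-neighborhood of $A_x$. Suppose that $z\in A_x^s$ for all $x$ in a nonempty set $I\subset\mathcal C$. Choose $z_x\in A_x$ with $\|z_x-z\|<s$, and let $y$ be one of the points $T(z_x)$. All of these points are at distance less than $2se^L$ from $y$. So every $x\in I$ avoids the pattern of $y$, and $|I|\le\ell$. Integrating over $z$ yields
\begin{equation}\label{eq:mult}
\sum_{x\in\mathcal C}\gamma(A_x^s)\le\ell\le C(1+L).
\end{equation}

\medskip
\noindent\textit{Step 3: isoperimetry.}
Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality \citep{borell1975,sudakov1978} states that $\gamma(A^s)\ge\Phi(\Phi^{-1}(\gamma(A))+s)$ for Borel sets $A$. Put $u=-\Phi^{-1}(1/M)$, so that $u\ge c\sqrt{\log M}$ for $M\ge3$. If $\alpha_x>0$, then $\Phi^{-1}(\alpha_x)\le-u$. Since $(\log\Phi)'(t)\ge\max\{-t,0\}$,
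\[
\gamma(A_x^s)\ge\alpha_x\exp\Bigl(\int_0^{\min\{s,u\}}(u-t)\,dt\Bigr)\ge\alpha_x\exp\bigl(\tfrac12u\min\{s,u\}\bigr).
\]
Combining this with \eqref{eq:reduce} and \eqref{eq:mult} proves the theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:flatten}}\label{app:flatten}

\begin{proof}
If $q=1$, let $g$, $E$ and $\Psi$ be identity maps and let $\Omega$ be the centered ball of radius $D^\eta$.

Assume $q>1$. Choose $\nu\in(0,1/4)$ with $2q\nu\le\eta$, and put $s=\lceil2q/\nu\rceil$. Take $k$ so large that
\[
h:=n-k-2s\ge1
\qquad\text{and}\qquad
q-\nu<\frac n{k+2s}<q .
\]
Constants in this proof may depend on $q,\eta,k$, but not on $D$. It suffices to treat large $D$, since for bounded $D$ we may enlarge $C_0$ and take $\Omega=\emptyset$.

\medskip
\noindent\textit{Step 1: a projection.}
For $I\subset[n]$, let $\R^I$ denote the vectors supported in $I$. We claim that there is $c_n\in(0,1]$ such that, for each integer $V\ge2$, some $(n-k)\times n$ matrix $A$ has the following properties. It has full row rank, $\|A\|\le2n$, any $2s$ of its columns are linearly independent, and
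\begin{equation}\label{eq:dioph}
\operatorname{dist}(Av,A\R^I)\ge\lambda:=c_nV^{1-n/h}
\end{equation}
whenever $|I|=2s$ and $v\in\mathbb Z^n$ vanishes on $I$ and satisfies $0<\|v\|_\infty<V$.

Take independent standard Gaussian entries. The rank conditions hold almost surely. The norm bound fails with probability at most $1/4$, by Markov's inequality for the squared Frobenius norm. Given the columns in $I$, the projection of $Av$ onto $(A\R^I)^\perp$ has law $N(0,\|v\|^2I_h)$. So \eqref{eq:dioph} fails with probability at most $(\lambda/\|v\|)^h$. Since $n>h$,
\[
\sum_{0<\|v\|_\infty<V}\|v\|^{-h}\le C_nV^{n-h}.
\]
A union bound gives a total failure probability of at most $1/4+2^nC_nc_n^h$, which is less than one for small $c_n$. This proves the claim.

Put $B=1+4n^{3/2}V/\lambda$, so that $B\ge2V$ and $B$ is of order $V^{n/h}$. As $V\to\infty$,
\[
q':=\frac{\log B}{\log(B/V)}\longrightarrow\frac n{n-h}=\frac n{k+2s}.
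\]
Fix $V$, and with it $A$ and $B$, such that $q'\ge q-\nu$.

\medskip
\noindent\textit{Step 2: the stretch.}
Let $W=D^\nu$ and $R=D^{1-\nu}$, so that $R\ge2W$ for large $D$. Let $J\ge0$ be the largest integer with $R(V/B)^J\ge2W$, and put $r=RB^{-J}$. Maximality of $J$ gives $B^{J+1}>(R/2W)^{q'}$. Hence
\begin{equation}\label{eq:r}
r\le CD^{1-\nu-(1-2\nu)(q-\nu)}\le CD^{1-q+\eta}.
\end{equation}
Define
\[
\mathcal S=\Bigl\{r\sum_{i=0}^{J-1}t_iB^i:\ t_i\in\{0,\dots,V-1\}\Bigr\}.
\]
This set has $V^J$ points at mutual distance at least $r$, and $\mathcal S+[0,r]\subset[0,R]$. Let $g$ be the $D$-stretch with $g(-W)=0$ whose inverse has slope $1/D$ on $[0,R]\setminus(\mathcal S+[0,r])$ and slope $1$ elsewhere.

The interval $g^{-1}([0,R])$ has length at least $rV^J\ge2W$, so it contains $[-W,W]$. The part of it that is mapped outside $\mathcal S+[0,r]$ has length at most $R/D=D^{-\nu}$. A standard normal variable $t$ therefore satisfies $g(t)\notin\mathcal S+[0,r]$ with probability at most $2D^{-\nu}$. Let $\Omega$ be the set of $w\in\R^n$ with at most $s$ such coordinates. Then
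\[
1-\gamma(\Omega)\le2^n(2D^{-\nu})^s\le CD^{-2q}.
\]

\medskip
\noindent\textit{Step 3: a Lipschitz graph.}
Let $\mathcal Y$ be the set of $y\in\R^n$ with at most $s$ coordinates outside $\mathcal S$. We claim that
\begin{equation}\label{eq:graph}
\|y-y'\|\le C\|A(y-y')\|\qquad(y,y'\in\mathcal Y).
\end{equation}
Choose $I$ of size $2s$ containing the exceptional coordinates of both vectors. Then $y-y'=e+f$, where $f\in\R^I$ and $e=r\sum_iB^iv_i$ for integer vectors $v_i$ that vanish on $I$ and satisfy $\|v_i\|_\infty<V$. If $e\ne0$, let $i$ be the largest index with $v_i\ne0$. By \eqref{eq:dioph} and the choice of $B$,
\[
\|A(y-y')\|\ge\operatorname{dist}(Ae,A\R^I)\ge rB^i\Bigl(\lambda-\frac{2n^{3/2}V}{B-1}\Bigr)=\frac\lambda2rB^i,
\qquad
\|e\|\le2V\sqrt n\,rB^i .
\]
Thus $\|e\|\le C\|A(y-y')\|$, which also holds if $e=0$. Independence of the columns in $I$ gives $\|f\|\le C\|Af\|\le C(\|A(y-y')\|+\|Ae\|)$. This proves \eqref{eq:graph}, with a constant independent of $r$ and $J$.

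\medskip
\noindent\textit{Step 4: straightening the graph.}
Fix a $k\times n$ matrix $A'$ such that $Uy=(A'y,Ay)$ has positive determinant, and put $E\xi=U^{-1}(\xi,0)$. Neither depends on $D$. By \eqref{eq:graph}, the map $Ay\mapsto A'y$ is well defined and $C$-Lipschitz on $A\mathcal Y$. Extend it coordinatewise to a $C$-Lipschitz map $\chi:\R^{n-k}\to\R^k$, and define
\[
\Psi(y)=(A'y-\chi(Ay),\ Ay).
\]
By polar decomposition, $U$ is a product of two real matrix exponentials and hence a $C$-flow. The remaining shear is the time-one map of the field $(y',y'')\mapsto(-\chi(y''),0)$. So $\Psi$ is a $C$-flow.

Finally, $\Psi_{1:k}(g(w)+E\xi)-\xi=\Psi_{1:k}(g(w))$. The map $\Psi_{1:k}$ is $C$-Lipschitz and vanishes on $\mathcal Y$. For $w\in\Omega$, the point $g(w)$ is within $r\sqrt n$ of $\mathcal Y$. Now \eqref{eq:r} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

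We first record two standard facts.

\begin{lemma}[Semi-discrete assignment]\label{lem:assign}
Let $\gamma(\Omega)>0$, let $z:\R^N\to\R^N$ be Lipschitz, and let $h_i\in\R^N$ be finitely many vectors with weights $\lambda_i>0$ summing to one. There are numbers $\psi_i$ and a measurable partition $(\Omega_i)$ of $\Omega$ with $\gamma(\Omega_i)=\lambda_i\gamma(\Omega)$ such that $\varphi(y)=\max_i\{\ip y{h_i}-\psi_i\}$ satisfies $h_i\in\partial\varphi(z(w))$ for $w\in\Omega_i$.
\end{lemma}

\begin{proof}
The convex function $\psi\mapsto\E[\varphi(z(Z))\mid Z\in\Omega]+\sum_i\lambda_i\psi_i$ is invariant under adding a constant to all $\psi_i$, and it is coercive modulo constants. At a minimizer, the first-order condition gives measurable probability weights $t_i(w)$, supported on the maximizing indices, with $\E[t_i(Z)\mid Z\in\Omega]=\lambda_i$. Partition $\Omega$ according to the set of maximizing indices. Since $\gamma$ has no atoms, each piece can be divided among those indices, with masses equal to the integrals of $t_i$ over the piece.
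\end{proof}

\begin{lemma}[Gaussian shifts]\label{lem:shift}
If $\gamma(A)>0$, then $\sqrt{\log(1/\gamma(A+h))}\le\sqrt{\log(1/\gamma(A))}+\|h\|/\sqrt2$.
\end{lemma}

\begin{proof}
Put $\Lambda=\log(1/\gamma(A))$ and $\mu=\E[\ip Zh\mid Z\in A]$. Jensen's inequality gives $t\mu\le\Lambda+t^2\|h\|^2/2$ for all $t>0$, so $\mu\le\|h\|\sqrt{2\Lambda}$. A second application gives
\[
\gamma(A+h)=\int_Ae^{-\ip wh-\|h\|^2/2}\,d\gamma(w)\ge e^{-\Lambda-\mu-\|h\|^2/2}\ge e^{-(\sqrt\Lambda+\|h\|/\sqrt2)^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $L$ is bounded by a constant, then $\kappa\ge c$. The identity flow gives $\widehat\pi_x\ge c^m$ for all $x$ and $a$, because each level has the largest score with positive probability and is then decoded with probability at least $1/K$. So \eqref{eq:cellwise} holds for large $C$. We may therefore assume that $L$ exceeds any fixed constant.

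\medskip
\noindent\textit{Step 1: groups of columns.}
Choose $m_0$ such that Lemma~\ref{lem:flatten} holds with $\eta/2$ for all $k\ge m_0$. Divide the columns into groups of sizes between $m_0$ and $2m_0$. Give a group with $k$ decoded coordinates $\lfloor qk\rfloor-k$ unread ones, which is possible because $N\ge\lfloor qd\rfloor$. Only finitely many group sizes occur, so one constant $C_0$ serves for all of them. Set
\[
L_1=L-C_0,\qquad D=e^{2L_1}.
\]
Apply the lemma in each group, and denote the products of the resulting objects again by $g,E,\Omega,\Psi$. On leftover coordinates, $g$ and $\Psi$ are the identity, $E$ has zero component, and $\Omega$ imposes no condition. Then $\Psi$ is a $C_0$-flow, $\|E\|\le C$, and
\begin{equation}\label{eq:omega}
\gamma(\Omega)\ge(1-C_0D^{-2q})^m\ge e^{-Cm\kappa^2}.
\end{equation}

Put $u(w)=(g(w)-w)/(D-1)$ and $z(w)=w-u(w)$, so that
\[
w=z(w)+u(w),\qquad g(w)=z(w)+Du(w).
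\]
In each coordinate, $u$ is bounded and nondecreasing, and $z$ is a nondecreasing surjection that is one-to-one except on finitely many intervals. Integrating $u\circ z^{-1}$ in each coordinate and summing gives a finite convex function $G$ with $u(w)\in\partial G(z(w))$ for all $w$.

\medskip
\noindent\textit{Step 2: the flow.}
Write $\xi(x)=(\xi_{x_1},\dots,\xi_{x_m})$ and define
\[
\sigma=2c_1C_0D^{1-q+\eta/2}+\frac{2e^{L_1}(\log K+4qL)}a,
\qquad
h_x=\frac\sigma DE\xi(x).
\]
By \eqref{eq:kappa},
\begin{equation}\label{eq:h}
\|h_x\|\le Ce^{\eta L}\kappa\sqrt m .
\end{equation}
Apply Lemma~\ref{lem:assign} to the vectors $h_x$ with weights $\pi_x^\star>0$, obtaining $\varphi$ and $(\Omega_x)$. Let $T_1$ be the $L_1$-flow of Lemma~\ref{lem:convex} for $F=G+\varphi$, and put
\[
T(w)=e^{-L_1}\Psi\bigl(e^{L_1}T_1(w)\bigr).
\]
This is an $L$-flow. For $w\in\Omega_x$ we have $u(w)+h_x\in\partial F(z(w))$, and therefore
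\[
T(w+h_x)=e^{-L_1}\Psi\bigl(g(w)+\sigma E\xi(x)\bigr).
\]

\medskip
\noindent\textit{Step 3: decoding.}
By Lemma~\ref{lem:flatten}, block $j$ of this state is within $e^{-L_1}C_0D^{1-q+\eta/2}$ of $e^{-L_1}\sigma\xi_{x_j}$. By \eqref{eq:scores}, the score of $x_j$ exceeds every other score by at least
\[
e^{-L_1}\sigma/2>(\log K+4qL)/a .
\]
Each column is thus decoded correctly with probability at least $(1+e^{-4qL})^{-1}\ge e^{-\kappa^2}$. It follows that
\[
\widehat\pi_x\ge e^{-m\kappa^2}\gamma(\Omega_x+h_x),
\qquad
\gamma(\Omega_x)=\pi_x^\star\gamma(\Omega).
\]
Lemma~\ref{lem:shift}, \eqref{eq:omega}, \eqref{eq:h} and subadditivity of the square root give \eqref{eq:cellwise}. Squaring that inequality yields
\[
\min\{\pi_x^\star,\widehat\pi_x\}\ge\pi_x^\star\exp\bigl(-2\Delta\sqrt{\log(1/\pi_x^\star)}-\Delta^2\bigr).
\]
Sum over $x$ and apply Jensen's inequality, first to the exponential and then to the square root, to obtain \eqref{eq:overlap}.
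\end{proof}

\subsection{Proof of Corollary~\ref{cor:mixed}}\label{app:mixed}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:threshold}, since $\Dmix\ge\TV$ and $(N+p)/d\to q$.

Let $\theta>\theta^\star$. Choose $q'$ and $\eta$ as in the proof of that theorem, so that $me^{\eta L}\kappa\to0$. We adapt the construction of Appendix~\ref{app:upper}. All estimates below are uniform in the target.

Put $\omega=e^{-L_1/2}$, which tends to zero. Round the numerical part of the target toward zero to a point $t$ of the grid $(3\omega\mathbb Z)^p\cap[-1,1]^p$. Let $\lambda_i$ be the probability of the label $i=(x,t)$. Mix this law with the uniform law on all labels, with weight $1/m$ on the latter. The new weights satisfy $\tilde\lambda_i\ge(1-1/m)\lambda_i$ and $\log(1/\tilde\lambda_i)\le Cm$.

Let $g$ and $\Psi$ be the identity on the numerical coordinates, and add the condition $\|w_{\mathrm{num}}\|_\infty\le1/\omega$ to $\Omega$. Then $\gamma(\Omega)\to1$. Run the construction with weights $\tilde\lambda_i$ and shifts $h_i=(h_x,\omega^2t)$. For $w\in\Omega_i$, the state $T(w+h_i)$ has argmax row $x$ and is decoded to $x$ with probability $1-o(1)$. Its numerical part is $\omega^2w_{\mathrm{num}}+t$, which is within $\omega$ of $t$ in the maximum norm. The state therefore determines $i$, so the sets $\Omega_i+h_i$ are disjoint.

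Since $\|h_x\|\sqrt m\to0$, Lemma~\ref{lem:shift} gives $\gamma(\Omega_i+(h_x,0))\ge(1-o(1))\tilde\lambda_i$. On this set, the further shift by $(0,\omega^2t)$ changes the logarithm of the Gaussian density by at most $p\omega+p\omega^4/2$. Hence, for some $\delta=o(1)$ and all $i=(x,t)$, the disjoint events
\[
\mathcal A_i=\{Z\in\Omega_i+h_i\text{ and the decoder returns }x\}
\]
have positive probability at least $(1-\delta)\lambda_i$.

Let $P'$ be the mixture, with weights $\lambda_i$, of the laws of the generated row given $\mathcal A_i$. Its categorical marginal is $\pi^\star$, and $W_2(P_x^\star,P'_x)\le4\omega\sqrt p$. Moreover, $\mu=\widehat P-(1-\delta)P'$ is a nonnegative measure of mass $\delta$. In particular, $\widehat\pi_x\ge(1-\delta)\pi_x^\star$ and $\TV(\pi^\star,\widehat\pi)\le\delta$.

In each cell, couple $P'_x$ and $\widehat P_x$ identically on the part of $\widehat P_x$ that comes from $(1-\delta)P'$, and independently on the rest. Since $P'_x$ is supported in $[-2,2]^p$,
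\[
\sum_x\pi_x^\star W_2^2(P'_x,\widehat P_x)\le\frac1{1-\delta}\int\bigl(2\|y_{\mathrm{num}}\|^2+8p\bigr)\,d\mu .
\]
The numerical part of every subgradient of $F=G+\varphi$ lies in $\omega^2[-1,1]^p$. By Lemma~\ref{lem:convex}, the numerical output therefore has norm at most $\|Z_{\mathrm{num}}\|+\sqrt p$, and its fourth moment is bounded. Since $\mu\le\widehat P$, the Cauchy--Schwarz inequality bounds the last display by $C\sqrt\delta$. The triangle inequality and Jensen's inequality now give $\Dmix\le\delta+4\omega\sqrt p+C\delta^{1/4}=o(1)$.
\end{proof}

\end{document}
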